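\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}[pro]{Theorem}
\newtheorem{lem}[pro]{Lemma}
\newtheorem{cor}[pro]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[pro]{Definition}
\newtheorem{rem}[pro]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{\mathbf{val}}}

\begin{document}

\title{Uniform value in frequency-dependent stochastic games with logarithmic averaging: an urn approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-sum stochastic games with finitely many states and actions and perfect monitoring. The stage payoff depends in an arbitrary continuous way on the empirical frequency of past states and actions; the transitions do not depend on this frequency. Such a game need not have a uniform value, even with one player and one state. We prove that it always has one when stage $n$ receives weight $1/n$, and that no other weights $n^{-a}$, $0\le a\le 1$, have this property. A folk theorem for two-player repeated games with logarithmic averaging follows. For the usual limiting average criterion, the lower limit of the expected arithmetic means, we give exact formulas for the maxmin and the minmax of every repeated game with separable payoffs, and a $2\times2$ game in which they differ.
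\end{abstract}

\section*{Introduction}

In a frequency-dependent game, what a player earns today depends on how often each action has been used before. The model describes effects that build up slowly, such as pollution, the depletion of a resource or the formation of a habit. It goes back to \cite{BW} and \cite{JBW}; for versions with a state variable, see \cite{JM}. This literature is mainly concerned with the infinite undiscounted game. Its folk theorems are built from plays along which the frequencies converge, and they rest on threat points, that is, on undiscounted zero-sum games. For a finite stochastic game, \cite{MN} remove any ambiguity about such a zero-sum game: there is a uniform value, which each player guarantees up to $\eps$ with one strategy in all sufficiently long games. With frequency-dependent payoffs this fails already for a single decision maker \citep{CC}. \cite{AP} therefore fix the horizon in advance. They prove that the $N$-stage values converge in repeated games with separable payoffs, where the stage payoff is a function of the current actions plus a linear function of the frequencies. The discounted values may have a different limit \citep{APc}. Neither limit tells us what a player can secure when no horizon is given.

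We show that the failure of the uniform value is due to the way in which time is measured. Stage $n$ moves the frequencies by an amount of order $1/n$, so their natural clock is $\ln n$. On that clock the arithmetic mean of $N$ payoffs puts most of its weight on a final interval of bounded length, and the end-game never becomes negligible. Consider instead the logarithmic mean, in which stage $n$ has weight $1/n$. It has the same limit as the arithmetic mean whenever the latter converges. Our main result, Theorem \ref{main}, is that \emph{every finite stochastic game with perfect monitoring and continuous frequency-dependent payoffs has a uniform value for the logarithmic mean}. The transitions are those of an ordinary stochastic game, with no ergodicity assumption, and the payoffs need be neither separable nor linear. The guarantee is uniform in the initial stock of past actions, and it also holds for the pathwise lower and upper limits. The value is approximated, with an explicit error, by limits of values of finite stochastic games.

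The change of clock cannot be avoided. If nonincreasing weights yield a uniform value in all one-player separable games, then the share of the second half of the horizon in the total weight must vanish (Theorem \ref{weights}). With logarithmic weights we also characterize all uniform equilibrium payoffs of two-player repeated frequency-dependent games, including those that require oscillating frequencies (Theorem \ref{folk}). Finally we return to the limiting average criterion of \cite{JBW}, the lower limit of the expected arithmetic means. We determine the maxmin and the minmax of every repeated separable game (Theorem \ref{sep}). In a $2\times 2$ example they are $-1/\e$ and $-1/(\e+\e^{-1})$. Thus, for this criterion, a frequency-dependent game may have no value at all.

Several earlier ideas enter the proofs. We replace the frequency by the content of a finite urn, renewed at rate $1/n$ as in reservoir sampling \citep{Vi}. This gives a game with finitely many states. Its transitions vary with $n$ and degenerate, so the theorem of \cite{MN} does not apply to it. We use their rule for adjusting the discount rate, once in each dyadic block of stages, together with the semi-algebraic method of \cite{BK} in two parameters. Uniform values have been studied by \cite{Ne13} for games with short stages, in which all transitions are slow, and by \cite{CLSZ} for hidden stochastic games under a Doeblin condition. Here the state moves at full speed, while the time needed to forget the past grows without bound. The determinacy theorems of \cite{Ma} and \cite{MS} give a value to each pathwise criterion separately, but give neither the equality of these values nor a guarantee in long finite games. For separable games we adapt the strategy of \cite{Bl}. According to \cite{APc}, the working paper \cite{Pn} gives integral formulas for the $N$-stage and discounted limits of separable games. We have not seen it, and its title suggests a possible overlap with our Corollary \ref{affine}.

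\medskip
\textbf{Structure of the paper}. Section \ref{s1} presents the model. Section \ref{s2} introduces the urn and the auxiliary discounted games. Section \ref{s3} contains the main theorem, its sharpness and the folk theorem. Section \ref{s4} treats the limiting average criterion, and Section \ref{s5} lists open questions.

\section{The frequency-dependent stochastic game and preliminary results}\label{s1}

\subsection{Definitions}

Let $K$, $I$, $J$ be finite sets of states and actions. Put $\Omega=K\times I\times J$ and $X=\Delta(\Omega)$, and identify each $\omega\in\Omega$ with the corresponding vertex of $X$. The data are a transition $p:\Omega\to\Delta(K)$ and a continuous function $g:X\times\Omega\to\R$.

For $(m,k,x)\in\N^*\times K\times X$, the game $\Gamma(m,k,x)$ starts at stage $m$ with $k_m=k$ and $x_m=x$. At stage $n\ge m$, knowing the whole past and $k_n$, the players simultaneously choose $i_n\in I$ and $j_n\in J$. With $\omega_n=(k_n,i_n,j_n)$, Player 2 pays $g_n=g(x_n,\omega_n)$ to Player 1, the state $k_{n+1}$ is drawn from $p(\cdot\mid\omega_n)$, and
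\begin{equation}\label{freq}
x_{n+1}=x_n+\frac{\omega_n-x_n}{n}.
\end{equation}
If $m=1$ and $n\ge2$, then $x_n$ is the empirical frequency of $\omega_1,\dots,\omega_{n-1}$. An initial stock $z\neq0$ of past actions, as in \cite{AP}, corresponds to $m=\|z\|_1+1$ and $x=z/\|z\|_1$. Behavioral strategies are denoted by $\sigma$ and $\tau$. By Kuhn's theorem, we may describe them using private random devices.

The game is \emph{repeated} if $K$ is a singleton. It is \emph{separable} if $g(x,\omega)=A(\omega)+\langle H,x\rangle$ for some $A,H\in\R^\Omega$.

\medskip
\noindent\textbf{Notation.} The value of a matrix game is denoted by $\val$, the Euclidean norm by $|\cdot|$ and the sup norm by $\|\cdot\|$. Empty sums are zero. We put
\[
\Lambda_{m,N}=\sum_{n=m}^N\frac1n,\qquad L_N=\frac1{\Lambda_{m,N}}\sum_{n=m}^N\frac{g_n}{n},\qquad\text{and, if } m=1,\quad \bar g_N=\frac1N\sum_{n=1}^Ng_n .
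\]

\subsection{Uniform values}

A \emph{weight sequence} is a positive nonincreasing sequence $\pi=(\pi_n)$ such that $\Pi_N=\sum_{n\le N}\pi_n\to\infty$.

\begin{defi}
Player 1 \emph{$\pi$-guarantees} $c$ in $\Gamma(1,k,x)$ if for every $\eps>0$ there are $\sigma$ and $N_0$ such that
\[
\E_{\sigma,\tau}\Big[\frac1{\Pi_N}\sum_{n=1}^N\pi_ng_n\Big]\ge c-\eps\qquad\text{for all $\tau$ and all } N\ge N_0 .
\]
The definition for Player 2 is dual. A number that both players $\pi$-guarantee is the \emph{$\pi$-uniform value}. We call it the \emph{usual} uniform value if $\pi_n=1$, and the \emph{logarithmic} uniform value if $\pi_n=1/n$.
\end{defi}

\begin{pro}\label{prelim}
(i) If the usual uniform value exists, it is also the logarithmic uniform value. On a play along which $\bar g_N$ converges, $L_N$ has the same limit.

(ii) A separable game has a logarithmic uniform value, equal to the uniform value of the ordinary stochastic game with payoff $A+H$.
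\end{pro}

\begin{proof}
We have $\sum_{n\le N}g_n/n=\bar g_N+\sum_{n<N}\bar g_n/(n+1)$. So $L_N$ is a convex combination of $\bar g_1,\dots,\bar g_N$ in which the weight of each fixed term tends to $0$. This gives (i). By (\ref{freq}), $\sum_{n\le N}\langle H,\omega_n-x_n\rangle/n=\langle H,x_{N+1}-x_1\rangle$ is bounded. Hence (ii) follows from (i) and \cite{MN}.
\end{proof}

\begin{rem}\label{cycle}
Without separability, one cannot restrict attention to convergent frequencies. Take one state, one player, $I=\mathbb Z/3\mathbb Z$ and $g(x,i)=x(i-1)-x(i+1)$. If $x_n\to x$, then $\bar g_N\to\sum_ix(i)g(x,i)=0$. If action $r \bmod 3$ is played at the stages $2^r<n\le 2^{r+1}$, then at these stages $g_n=(\frac47-\frac27)2^r/n+o(1)\ge\frac17+o(1)$.
\end{rem}

\section{An urn approach}\label{s2}

In this section and in Section \ref{s31} we assume, without loss of generality, that $0\le g\le1$. Let $\mu$ be a continuous, concave, nondecreasing function with $\mu(0)=0$ and $|g(x,\omega)-g(y,\omega)|\le\mu(|x-y|)$ for all $x,y,\omega$. We fix a vertex $y^*$ of $X$ and $M\in\N^*$, and we put
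\[
\delta_M=\mu\big(\sqrt{2/M}\big).
\]

\subsection{The urn}

An urn contains $M$ balls, each labeled by an element of $\Omega$. Its composition is a point of the finite set $X_M=\{y\in X: My\in\mathbb Z^\Omega\}$. An \emph{update with outcome $\omega$ and rate $\rho\in(0,1/M]$} is the following operation. With probability $M\rho$, a uniformly chosen ball is relabeled $\omega$; otherwise nothing happens. The new composition $y'$ satisfies
\begin{equation}\label{moments}
\E[y'-y]=\rho(\omega-y),\qquad \E|y'-y|^2\le 2\rho/M .
\end{equation}

A player can run such an urn privately. It is started at a deterministic stage $n_0\ge\max(m,M)$ with $y_{n_0}=y^*$. Then $y_{n+1}$ is obtained from $y_n$ by an update with outcome $\omega_n$ and rate $1/n$, using fresh randomness. Let $\F_n$ be generated by the play up to $k_n$ and by the compositions up to $y_n$, and put $\tilde g_n=g(y_n,\omega_n)$.

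\begin{lem}\label{track}
There is $c_M\ge0$, depending only on $\mu$ and $M$, such that for all strategies, even those depending on the past and current compositions of the urn, and for all $N\ge n_0$,
\[
\E\sum_{n=n_0}^N\frac{|g_n-\tilde g_n|}{n}\le\delta_M\Lambda_{n_0,N}+2c_M .
\]
Moreover, $\limsup_N\frac1{\ln N}\sum_{n=n_0}^N|g_n-\tilde g_n|/n\le\delta_M$ almost surely.
\end{lem}

\begin{proof}
Let $d_n=y_n-x_n$ and $D_n=|d_n|^2\le2$. The function $t\mapsto\mu(\sqrt t)$ is concave and nondecreasing. If $c_M$ is a supergradient of it at $2/M$, then
\begin{equation}\label{line}
|g_n-\tilde g_n|\le\delta_M+c_M(D_n-2/M).
\end{equation}
By (\ref{freq}) and (\ref{moments}), given $\F_n$ and $\omega_n$, the vector $d_{n+1}$ has mean $(1-\frac1n)d_n$ and total variance at most $\frac2{Mn}$. Hence $\E[D_{n+1}\mid\F_n]\le(1-\frac1n)D_n+\frac2{Mn}$. With $\zeta_n=D_{n+1}-\E[D_{n+1}\mid\F_n]$, summation gives
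\[
\sum_{n=n_0}^N\frac{D_n-2/M}{n}\le 2+\sum_{n=n_0}^N\zeta_n .
\]
Together with (\ref{line}), this proves the first claim. Next,
\[
\E\zeta_n^2\le\E(D_{n+1}-D_n)^2\le8\,\E|d_{n+1}-d_n|^2\le 32/n .
\]
So the martingale $\sum_n\zeta_n/\ln(n+1)$ is bounded in $L^2$ and converges almost surely. By Kronecker's lemma, $\sum_{n\le N}\zeta_n=o(\ln N)$, which proves the second claim.
\end{proof}

\subsection{The auxiliary discounted games}

We now freeze the rate. Consider the finite stochastic game with state space $S=K\times X_M$. In state $s=(k,y)$ under actions $(i,j)$, with $\omega=(k,i,j)$, the payoff is $g(y,\omega)$. The new state $k'$ is drawn from $p(\cdot\mid\omega)$ and, independently, $y$ is updated with outcome $\omega$ and rate $\rho$. Call this transition $P_\rho$; it is affine in $\rho$.

For $\lambda\in(0,1]$, let $v(\lambda,\rho)\in[0,1]^S$ be the value of this game with discount rate $\lambda\rho$. By \cite{Sh}, it is the unique solution of
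\begin{equation}\label{shapley}
v(s)=\val\Big(\lambda\rho\, g\big(y,(k,i,j)\big)+(1-\lambda\rho)\sum_{s'}P_\rho(s'\mid s,i,j)\,v(s')\Big)_{i,j},\qquad s=(k,y).
\end{equation}
Thus $\lambda$ is a discount rate per unit of the urn's own time.

We use two standard facts \citep[see][]{BCR,Ne03}. A set defined from semi-algebraic sets by a first-order formula is semi-algebraic. A real semi-algebraic function on an interval $(0,a)$ is given near $0$ by a convergent Puiseux series. Such a function $f$ is therefore monotone near $0$. If it is bounded, then $|f'(t)|\le\kappa t^{\kappa-1}$ near $0$, for every sufficiently small $\kappa>0$. If it is positive, then $f(t)>t^B$ near $0$, for some $B\ge1$.

\begin{lem}\label{algebra}
The limits $u_\lambda=\lim_{\rho\to0}v(\lambda,\rho)$ and $u_0=\lim_{\lambda\to0}u_\lambda$ exist, and $w_M(k):=u_0(k,y^*)$ satisfies
\begin{equation}\label{harmonic}
w_M(k)=\val\Big(\sum_{k'}p(k'\mid k,i,j)\,w_M(k')\Big)_{i,j}.
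\end{equation}
Moreover, there are $\lambda_*,\kappa\in(0,1)$ and $B\ge1$ such that:
\begin{itemize}
\item[(i)] $\|u_\lambda-u_{\lambda'}\|\le|\lambda^\kappa-(\lambda')^\kappa|$ for all $\lambda,\lambda'\in[0,\lambda_*]$;
\item[(ii)] if $0<\lambda\le\lambda_*$ and $q\ge\lambda^{-B}$ is an integer, then $q\ge M$,
\[
\big\|v(\lambda,\tfrac1q)-u_\lambda\big\|\le\lambda^2\qquad\text{and}\qquad\sum_{n\ge q}\big\|v(\lambda,\tfrac1{n+1})-v(\lambda,\tfrac1n)\big\|\le|S|\lambda^2 .
\]
\end{itemize}
\end{lem}

\begin{proof}
Equation (\ref{shapley}) involves only finitely many values of $g$. So $v$ is a bounded semi-algebraic function of $(\lambda,\rho)$. Hence $u_\lambda$ exists, and it is bounded and semi-algebraic in $\lambda$. This gives the existence of $u_0$ and, by integration, (i). Letting $\rho\to0$ and then $\lambda\to0$ in (\ref{shapley}) gives (\ref{harmonic}).

Let $\eta(\lambda)$ be the supremum of the $\eta\in(0,1/M]$ such that, for each $s$, the function $\rho\mapsto v(\lambda,\rho)(s)$ is monotone on $(0,\eta)$ and stays within $\lambda^2$ of $u_\lambda(s)$ there. The function $\eta(\cdot)$ is positive and semi-algebraic. Decreasing $\lambda_*$ if necessary, we get $\eta(\lambda)>\lambda^B$ on $(0,\lambda_*]$. If $q\ge\lambda^{-B}$, then $1/q<\eta(\lambda)$. So each coordinate of $v(\lambda,\cdot)$ is within $\lambda^2$ of its limit on $(0,1/q]$, and has total variation at most $\lambda^2$ there. This proves (ii).
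\end{proof}

\subsection{Playing on a dyadic block}

Say that Player 1 \emph{plays at level $\lambda$} at stage $n$ if he uses an optimal mixed action of the matrix game (\ref{shapley}) with $\rho=1/n$ and $s=s_n:=(k_n,y_n)$.

\begin{lem}\label{block}
Let $q\ge n_0$, and let $\lambda\in(0,\lambda_*]$ be $\F_q$-measurable with $q\ge\lambda^{-B}$. If Player 1 plays at level $\lambda$ at the stages $q,\dots,2q-1$, then for every $\tau$,
\[
\E\Big[u_\lambda(s_{2q})-u_\lambda(s_q)+\lambda\sum_{n=q}^{2q-1}\frac{\tilde g_n-u_\lambda(s_{2q})}{n}\ \Big|\ \F_q\Big]\ge-(|S|+3)\lambda^2 .
\]
\end{lem}

\begin{proof}
Write $v_n=v(\lambda,1/n)$ and $\chi_n=\prod_{l=q}^{n-1}(1-\lambda/l)$. The state $s_n$ moves according to $P_{1/n}$. So (\ref{shapley}) gives, for $q\le n<2q$,
\[
\chi_nv_n(s_n)\le\E\Big[\frac{\lambda\chi_n}{n}\tilde g_n+\chi_{n+1}v_{n+1}(s_{n+1})\ \Big|\ \F_n\Big]+\|v_{n+1}-v_n\| .
\]
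Sum over $n$, and use Lemma \ref{algebra}(ii) and the identity $\chi_{2q}=1-\lambda\sum_{n=q}^{2q-1}\chi_n/n$. This yields
\[
u_\lambda(s_q)\le\E\Big[u_\lambda(s_{2q})+\lambda\sum_{n=q}^{2q-1}\chi_n\frac{\tilde g_n-u_\lambda(s_{2q})}{n}\ \Big|\ \F_q\Big]+(|S|+2)\lambda^2 .
\]
Since $\Lambda_{q,2q-1}\le1$, we have $0\le1-\chi_n\le\lambda$. Replacing each $\chi_n$ by $1$ therefore costs at most $\lambda^2$.
\end{proof}

\section{Existence of the logarithmic uniform value}\label{s3}

\subsection{The main result}\label{s31}

Lemma \ref{block} lets us treat a dyadic block as a single stage, provided that the level is not too small compared with the date. The rule of \cite{MN} lowers the level at most polynomially in the number of blocks, whereas the date grows exponentially. The proviso will therefore always be met.

\begin{pro}\label{guarantee}
Fix $M\in\N^*$ and $\eps\in(0,1)$. There is $C$ such that, in every game $\Gamma(m,k,x)$, Player 1 has a strategy $\sigma$ satisfying, for all $\tau$ and all $N\ge m$,
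\begin{align*}
\E_{\sigma,\tau}[L_N]&\ge w_M(k)-\delta_M-5\eps-C/\Lambda_{m,N},\\
\E_{\sigma,\tau}[\liminf\nolimits_N L_N]&\ge w_M(k)-\delta_M-5\eps .
\end{align*}
\end{pro}

\begin{proof}
\emph{Constants.} Put $\lambda(z)=z^{-1-\kappa}$ and $\psi(z)=z^{-\kappa}/\kappa$, so that $\psi'=-\lambda$. Both $\psi''(z)$ and the derivative of $\lambda(z)^\kappa$ are $o(\lambda(z))$ as $z\to\infty$. We can thus choose $Z\ge1$ such that
\[
\lambda(Z)\le\lambda_*,\qquad(|S|+3)\lambda(Z)\le\eps/4,\qquad\lambda(Z)^\kappa\le\psi(Z)\le\eps,
\]
and such that, for all $z,z'\ge Z$ with $|z-z'|\le2$,
\begin{equation}\label{slow}
\|u_{\lambda(z')}-u_{\lambda(z)}\|\le\frac\eps4\lambda(z),\qquad\psi(z)-\psi(z')\ge\lambda(z)\Big(z'-z-\frac\eps4\Big).
\end{equation}
The first inequality in (\ref{slow}) uses Lemma \ref{algebra}(i). Then choose an integer $n^*\ge M$ with $2^rn^*\ge(Z+2r)^{2B}$ for all $r\ge0$. Put
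\[
n_0=\max(m,n^*),\qquad n_r=2^rn_0,\qquad \ell_r=\Lambda_{n_r,n_{r+1}-1}\in[\tfrac12,1].
\]
Block $r$ consists of the stages $n_r\le n<n_{r+1}$.

\emph{The strategy.} Before stage $n_0$, Player 1 plays optimally in (\ref{harmonic}), so that $\E\, w_M(k_{n_0})\ge w_M(k)$. At stage $n_0$ he starts the urn and sets $z_0=Z$. In block $r$ he plays at level $\lambda_r=\lambda(z_r)$. At the end of the block he computes
\[
G_r=\sum_{n=n_r}^{n_{r+1}-1}\frac{\tilde g_n}n,\qquad\Delta_r=G_r-\ell_r\,u_{\lambda_r}(s_{n_{r+1}})+\eps,\qquad z_{r+1}=\max(Z,z_r+\Delta_r).
\]
Since $-1\le\Delta_r\le2$, we have $|z_{r+1}-z_r|\le2$ and $z_r\le Z+2r$. Hence $n_r\ge z_r^{2B}\ge\lambda_r^{-B}$, and Lemma \ref{block} applies to every block.

\emph{A submartingale.} Fix $\tau$ and let $Y_r=u_{\lambda_r}(s_{n_r})-\psi(z_r)\in[-1,1]$. By (\ref{slow}) and $z_{r+1}-z_r\ge\Delta_r$,
\[
Y_{r+1}-Y_r\ge u_{\lambda_r}(s_{n_{r+1}})-u_{\lambda_r}(s_{n_r})+\lambda_r\Delta_r-\frac\eps2\lambda_r .
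\]
Lemma \ref{block} then gives $\E[Y_{r+1}-Y_r\mid\F_{n_r}]\ge\eps\lambda_r/4$. Therefore $Y_r$ converges almost surely to some $Y_\infty$, and
\begin{equation}\label{EY}
\E Y_r\ge\E Y_0\ge w_M(k)-2\eps\qquad(0\le r\le\infty).
\end{equation}
We also get $\E\sum_r\lambda_r\le8/\eps$. So the number $R$ of indices $r$ with $z_r=Z$ satisfies $\E R\le8Z^2/\eps$.

\emph{The payoff.} We have $z_{r+1}-z_r\le\Delta_r+\mathbf 1_{\{z_{r+1}=Z\}}$. Since $z_q\ge z_0$, it follows that $\sum_{r<q}\Delta_r\ge-R$ for all $q$. Now $u_{\lambda_r}(s_{n_{r+1}})\ge Y_{r+1}-\eps$ by (\ref{slow}), and $\eps\le2\eps\ell_r$. Hence
\begin{equation}\label{path}
\sum_{r<q}G_r\ge\sum_{r<q}\ell_r(Y_{r+1}-3\eps)-R .
\end{equation}
For any $N$, the stages of $\{m,\dots,N\}$ that lie outside the completed blocks have total weight at most $\Lambda_{1,n^*}+1$. Taking expectations in (\ref{path}) and using (\ref{EY}) and Lemma \ref{track}, we obtain the first claim with
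\[
C=8Z^2/\eps+2c_M+\Lambda_{1,n^*}+1 .
\]
Since $R$ is almost surely finite, (\ref{path}) and Lemma \ref{track} also give $\liminf L_N\ge Y_\infty-3\eps-\delta_M$ almost surely. The second claim follows from (\ref{EY}).
\end{proof}

\begin{thm}\label{main}
For all finite $K,I,J$, every transition $p$ and every continuous $g$, there is $w\in\R^K$ with the following property. For every $\eps>0$ there is $C$ such that, in every game $\Gamma(m,k,x)$, the players have strategies $\sigma^*,\tau^*$ satisfying, for all $\sigma$, $\tau$ and $N\ge m$,
\begin{align*}
\E_{\sigma^*,\tau}[L_N]&\ge w(k)-\eps-\frac C{\Lambda_{m,N}},&\E_{\sigma^*,\tau}[\liminf L_N]&\ge w(k)-\eps,\\
\E_{\sigma,\tau^*}[L_N]&\le w(k)+\eps+\frac C{\Lambda_{m,N}},&\E_{\sigma,\tau^*}[\limsup L_N]&\le w(k)+\eps .
\end{align*}
In particular, $w(k)$ is the logarithmic uniform value of $\Gamma(1,k,x)$. If $0\le g\le1$, then $\|w-w_M\|\le\mu(\sqrt{2/M})$ for every $M$.
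\end{thm}

\begin{proof}
Exchanging the players and replacing $g$ by $1-g$ replaces $w_M$ by $1-w_M$. So Proposition \ref{guarantee} has a dual version for Player 2. Let the strategy of Player 1 built with $M$ balls play against the strategy of Player 2 built with $M'$ balls. Letting $N\to\infty$ and then $\eps\to0$, we get
\[
w_M(k)-\delta_M\le w_{M'}(k)+\delta_{M'}\qquad\text{for all }M,M',k.
\]
Since $\delta_M\to0$, the sequence $(w_M)$ converges to some $w$, and $\|w-w_M\|\le\delta_M$. To conclude, apply Proposition \ref{guarantee} and its dual with $\eps/10$ in place of $\eps$, and with $M$ such that $\delta_M\le\eps/4$.
\end{proof}

\subsection{Other weights}

\begin{thm}\label{weights}
Let $\pi$ be a weight sequence.
\begin{itemize}
\item[(i)] If $(n\pi_n)$ is nonincreasing, then every game $\Gamma(1,k,x)$ has a $\pi$-uniform value, equal to $w(k)$.
\item[(ii)] If $\Pi_{2n}/\Pi_n$ does not tend to $1$, then some one-player repeated separable game has no $\pi$-uniform value.
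\end{itemize}
In particular, for $\pi_n=n^{-a}$ with $0\le a\le1$, all games have a $\pi$-uniform value if and only if $a=1$.
\end{thm}

\begin{proof}
(i) Under $\sigma^*$, all partial sums of the series $\sum_n\E(g_n-w(k)+\eps)/n$ are at least $-C$. By Abel summation, those of $\sum_n\pi_n\E(g_n-w(k)+\eps)$ are at least $-C\pi_1$. The argument for Player 2 is the same.

(ii) Choose $\delta\in(0,\frac14]$ such that $\Pi_{2n}\ge(1+4\delta)\Pi_n$ for infinitely many $n$. Put $b=3/\delta^2$ and $\eta=\delta/(4b)$. Let $I=\{0,1\}$ and $g(x,i)=b\,x(1)-i$. Up to a constant,
\[
\sum_{l\le N}\pi_lg_l=\sum_{l\le N}c_{l,N}\,i_l,\qquad c_{l,N}=b\sum_{r=l+1}^N\frac{\pi_r}{r-1}-\pi_l .
\]
Take a large $n$ as above. Put $\bar\pi=\Pi_n/n$ and $n'=n+\lceil\delta n\rceil\le(1+2\delta)n$. By monotonicity, $4\delta n\bar\pi\le\Pi_{2n}-\Pi_n\le2\delta n\bar\pi+n\pi_{n'}$. Hence $2\delta\bar\pi\le\pi_l\le2\bar\pi$ for $n/2\le l\le n'$. For $(1-\eta)n\le l\le n$, it follows that
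\[
c_{l,n'}\ge(b\delta^2-2)\bar\pi=\bar\pi,\qquad c_{l,n}\le(4b\eta-2\delta)\bar\pi=-\delta\bar\pi .
\]
At each of these stages, either action loses at least $\delta\bar\pi$ with respect to the optimum for one of the horizons $n$, $n'$. The two total losses thus add up to at least $\eta\delta\Pi_n$ on every play. Since $\Pi_{n'}\le2\Pi_n$, no strategy is $\eta\delta/5$-optimal for both horizons.
\end{proof}

\subsection{A folk theorem}

Consider a two-player repeated game with continuous payoffs $g=(g^1,g^2)$, starting at stage $1$. Now $L_N\in\R^2$. A vector $f$ is a \emph{logarithmic uniform equilibrium payoff} if for every $\eps>0$ there is a strategy pair which, for all large $N$, is an $\eps$-Nash equilibrium for the payoff $\E L_N$ and satisfies $\|\E L_N-f\|\le\eps$.

Let $w^\iota$ be the logarithmic uniform value of the zero-sum game in which Player $\iota$ maximizes $g^\iota$. Let $\mathcal P_N$ be the finite set of values of $L_N$. Let $\mathcal P$ be the convex hull of the set of cluster points of sequences $f_N\in\mathcal P_N$. It is compact. By Theorem \ref{main}, its support function at $\nu$ is the logarithmic uniform value of the one-player game with action set $I\times J$ and payoff $\langle\nu,g\rangle$.

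\begin{thm}\label{folk}
The set of logarithmic uniform equilibrium payoffs of this game is
\[
\{f\in\mathcal P: f^1\ge w^1,\ f^2\ge w^2\}.
\]
\end{thm}

\begin{proof}
The distance from $\E L_N$ to $\mathcal P$ tends to $0$, and Player $\iota$ can guarantee $w^\iota$. This gives one inclusion.

For the converse, let $(\omega'_1,\dots,\omega'_T)$ be a history, with frequencies $x'_t$ and logarithmic mean $f'$. Suppose that $m\ge1$ stages have been played. To \emph{insert} the history means to play $\omega'_t$ at the stages $(t-1)m<n\le tm$, for $t=2,\dots,T$. At these stages $|x_n-x'_t|\le4/(t-1)$, and their total weight $\sum1/n$ lies in $[\frac1t,\frac1{t-1}]$. So the inserted segment has weight $\ln T+O(1)$, and its weighted mean payoff is $f'+o(1)$ as $T\to\infty$. Both estimates are uniform in the history, in $m$ and in the past.

Let $f\in\mathcal P$ satisfy $f^\iota\ge w^\iota$ for $\iota=1,2$, and let $\eps>0$. Write $f$ as a convex combination of three cluster points. For each of them, fix a long history whose insertions have mean payoff within $\eps$ of that point. After an arbitrary first stage, insert these histories repeatedly, always choosing one whose accumulated weight is furthest below its share. The segments have bounded weights, so the deviations from the shares remain bounded. We obtain a play and a constant $C'$ such that
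\[
\Big\|\sum_{n\le N}\frac{g_n-f}n\Big\|\le\eps\Lambda_{1,N}+C'\qquad\text{for all }N.
\]
The players follow this play. If Player $\iota$ first deviates at stage $m$, the opponent switches to the minimizing strategy of Theorem \ref{main} for $g^\iota$, in the game starting at stage $m+1$. The constant $C$ of that theorem depends neither on $m$ nor on $x_{m+1}$. Hence, under any deviation, $\E\sum_{n\le N}g^\iota_n/n\le(f^\iota+\eps)\Lambda_{1,N}+C''$ for a constant $C''$. The pair is therefore a $3\eps$-equilibrium for all large $N$.
\end{proof}

\section{The limiting average game}\label{s4}

In this section the game is zero-sum and repeated, and it starts at stage $1$. Put $\gamma_N(\sigma,\tau)=\E_{\sigma,\tau}\bar g_N$ and
\[
\underline{\mathbf V}=\sup_\sigma\inf_\tau\liminf_N\gamma_N(\sigma,\tau),\qquad\overline{\mathbf V}=\inf_\tau\sup_\sigma\liminf_N\gamma_N(\sigma,\tau).
\]

\subsection{The maxmin and the minmax}

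Let $\Theta_n$ be the set of finitely supported probabilities on $\{n,n+1,\dots\}$. For $\theta\in\Theta_1$, let $\mathbf V_\theta$ be the value of the finite game with payoff $\sum_N\theta_N\gamma_N$. The next proof uses a minmax argument over horizons, as in \cite{Re}.

\begin{pro}\label{soft}
For every continuous $g$,
\[
\underline{\mathbf V}=\sup_\sigma\liminf_N\inf_\tau\gamma_N(\sigma,\tau),\qquad\overline{\mathbf V}=\lim_{n\to\infty}\inf_{\theta\in\Theta_n}\mathbf V_\theta .
\]
In particular, $\underline{\mathbf V}$ is the largest amount that Player 1 guarantees in the usual uniform sense.
\end{pro}

\begin{proof}
Call the right-hand sides $U$ and $U'$. The sequence defining $U'$ is nondecreasing. If two plays coincide after stage $n$, then by continuity of $g$ their means $\bar g_N$ differ by at most some $o_n(N)$, which tends to $0$ as $N\to\infty$.

Fix $i_0\in I$, and suppose that $\tau$ is defined up to stage $n$. Any strategy $\tau'$ yields an extension $\tau*\tau'$: Player 2 privately draws a history of length $n$ generated by the constant action $i_0$ and by $\tau'$, substitutes it for the true first $n$ stages, and follows $\tau'$. Similarly, any $\sigma$ yields a strategy $\sigma'$, which does not depend on $\tau'$: Player 1 plays $i_0$ up to stage $n$, substitutes for these stages a privately drawn history generated by $(\sigma,\tau)$, and follows $\sigma$. The actions after stage $n$ have the same law under $(\sigma,\tau*\tau')$ and under $(\sigma',\tau')$. So
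\begin{equation}\label{splice}
|\gamma_N(\sigma,\tau*\tau')-\gamma_N(\sigma',\tau')|\le o_n(N).
\end{equation}

Clearly $\underline{\mathbf V}\ge U$. Fix $\sigma$ and $\eps>0$. There are arbitrarily large $N$ for which some $\tau'$ satisfies $\gamma_N(\sigma',\tau')\le U+\eps$. By (\ref{splice}), $\tau$ can be extended up to some stage $N>n$ so that $\gamma_N(\sigma,\tau)\le U+2\eps$. Iterating, we get $\underline{\mathbf V}\le U$.

Next choose $n'>n$ with $o_n(N)\le\eps$ for $N\ge n'$. Choose $\theta\in\Theta_{n'}$ with $\mathbf V_\theta\le U'+\eps$, and let $\tau'$ be optimal for $\theta$. Then $\sum_N\theta_N\gamma_N(\sigma,\tau*\tau')\le U'+2\eps$ for all $\sigma$. Iterating from the last point of the support of $\theta$, we get $\overline{\mathbf V}\le U'$.

Finally, fix $\tau$ and $n\le n'$. Apply the minmax theorem to the finite game in which Player 1 chooses a strategy against $\tau$ and an adversary chooses $N\in\{n,\dots,n'\}$. It gives $\sigma$ with $\gamma_N(\sigma,\tau)\ge\inf_{\Theta_n}\mathbf V_\theta$ for all these $N$. Behavioral strategies form a compact set in the product topology, on which each $\gamma_N(\cdot,\tau)$ is continuous. Hence a single $\sigma$ works for all $N\ge n$, and $\overline{\mathbf V}\ge U'$.
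\end{proof}

\subsection{Separable payoffs}

Let the game be separable, with matrices $A=[a_{ij}]$ and $H=[h_{ij}]$. Write $a_n=a_{i_nj_n}$, $h_n=h_{i_nj_n}$ and $\bar h_n=\frac1n\sum_{l\le n}h_l$. The first stage payoff plays no role, so we set $g_1=a_1$. Then
\begin{equation}\label{unfold}
N\bar g_N=\sum_{n=1}^N\big(a_n+\Lambda_{n,N-1}h_n\big).
\end{equation}

\noindent\textbf{Notation.} We put $\varphi(\xi)=\val(A+\xi H)$ for $\xi\ge0$. For a concave function $F$, we denote by $F'$ its right derivative. For a nonincreasing probability density $\alpha$ on $(0,\infty)$, we put
\[
\beta(t)=\int_t^\infty\frac{\alpha(s)}s\,ds,\qquad\Phi(\alpha)=\int_0^\infty\val\big(\alpha(t)A+\beta(t)H\big)\,dt .
\]

\begin{thm}\label{sep}
In every repeated separable game,
\begin{align*}
\underline{\mathbf V}&=\sup\{F(0):\ F:\R_+\to\R\text{ concave and Lipschitz},\ F-F'\le\varphi\},\\
\overline{\mathbf V}&=\inf\{\Phi(\alpha):\ \alpha\text{ a nonincreasing probability density on }(0,\infty)\}.
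\end{align*}
\end{thm}

\begin{proof}
\emph{Upper bound for $\underline{\mathbf V}$.} Fix $\sigma$ and put $F_n(\xi)=\min_\tau\E_{\sigma,\tau}[\bar g_n+\xi\bar h_n]$. These functions are concave and $\|H\|$-Lipschitz, and so is $F=\liminf_nF_n$. In view of (\ref{unfold}), Player 2 may minimize the contribution of the first $n$ stages and then play a best reply at each stage. Hence, for $n<N$,
\[
NF_N(\xi)\le nF_n(\xi+\Lambda_{n,N-1})+\sum_{l=n+1}^N\varphi(\xi+\Lambda_{l,N-1}).
\]
Fix $t>0$, take $N=\lceil\e^tn\rceil$, and let $n\to\infty$ along a subsequence on which $F_n(\xi+t)\to F(\xi+t)$. We obtain
\[
F(\xi)\le\e^{-t}F(\xi+t)+\int_0^t\e^{-s}\varphi(\xi+s)\,ds .
\]
Letting $t\to0$ gives $F-F'\le\varphi$. Since $F(0)=\liminf_N\inf_\tau\gamma_N(\sigma,\tau)$, the bound follows from Proposition \ref{soft}.

\emph{Lower bound for $\underline{\mathbf V}$.} Let $F$ be concave and Lipschitz with $F-F'\le\varphi$. The vector $\mathbf b_n=(\bar h_n,\bar g_n)$ satisfies, for $n\ge2$,
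\[
\mathbf b_n=\mathbf b_{n-1}+\tfrac1n\big((h_n,a_n)-Q\mathbf b_{n-1}\big),\qquad Q(b_1,b_2):=(b_1,b_2-b_1).
\]
Note that $\langle\nu,Q\nu\rangle\ge|\nu|^2/2$. Consider the closed convex set
\[
\mathcal C=\{b\in\R^2:\ \xi b_1+b_2\ge F(\xi)\text{ for all }\xi\ge0\}.
\]
It contains the points $(F'(\xi),F(\xi)-\xi F'(\xi))$. We claim that, if $b$ minimizes $\langle\nu,\cdot\rangle$ on $\mathcal C$, then
\begin{equation}\label{bset}
\val\big(\langle\nu,(h_{ij},a_{ij})-Qb\rangle\big)_{i,j}\ge0 .
\end{equation}
Since $\mathcal C+\R^2_+\subset\mathcal C$, we have $\nu\in\R^2_+$, and by homogeneity there are two cases.
\begin{itemize}
\item If $\nu=(\xi,1)$, then $\xi b_1+b_2=F(\xi)$, and so $b_1\ge F'(\xi)$. The left side of (\ref{bset}) is $\varphi(\xi)-F(\xi)+b_1\ge0$.
\item If $\nu=(1,0)$, then $b_1\le\inf F'=\lim_{\xi\to\infty}F(\xi)/\xi\le\lim_{\xi\to\infty}\varphi(\xi)/\xi=\val H$.
\end{itemize}
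At stage $n$, let $b$ be the projection of $\mathbf b_{n-1}$ on $\mathcal C$, let $\nu=b-\mathbf b_{n-1}$, and let Player 1 play optimally in (\ref{bset}). We have
\[
|\mathbf b_n-b|^2=|\nu|^2-\tfrac2n\big\langle\nu,(h_n,a_n)-Qb+Q\nu\big\rangle+O(n^{-2}).
\]
So $E_n=\E\operatorname{dist}(\mathbf b_n,\mathcal C)^2$ satisfies $nE_n\le(n-1)E_{n-1}+O(1/n)$. Thus $E_n\to0$ uniformly in $\tau$. Since $b_2\ge F(0)$ on $\mathcal C$, Player 1 guarantees $F(0)$.

\emph{The minmax.} For $\theta\in\Theta_n$, put $\alpha_\theta=\sum_N\frac{\theta_N}N\mathbf 1_{(0,N]}$. By (\ref{unfold}), the game with payoff $\sum_N\theta_N\gamma_N$ is a sum of matrix games, so
\[
\mathbf V_\theta=\sum_{l\ge1}\val\Big(\sum_{N\ge l}\frac{\theta_N}N\big(A+\Lambda_{l,N-1}H\big)\Big).
\]
We obtain $\Phi(\alpha_\theta)$ by replacing $\Lambda_{l,N-1}$ with $\ln(N/t)$ and integrating over $t\in(l-1,l]$. For $l\ge2$, both numbers lie between $\ln\frac Nl$ and $\ln\frac N{l-1}$. For $l=1$, the integral of their absolute difference is at most $2$. Hence
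\[
|\mathbf V_\theta-\Phi(\alpha_\theta)|\le\|H\|\,(2+\ln n)/n .
\]
The map $\alpha\mapsto\beta$ is nonexpansive in $L^1$, so $\Phi$ is continuous in $L^1$. It is also invariant under the dilations $\alpha\mapsto\alpha(\cdot/d)/d$. Step densities with finitely many jumps, all at rational points, are dense among nonincreasing densities. After a dilation, each of them has the form $\alpha_\theta$ with $\theta\in\Theta_n$. So $\inf_{\Theta_n}\Phi(\alpha_\theta)=\inf\Phi$ for every $n$, and Proposition \ref{soft} concludes the proof.
\end{proof}

Put $F^*(\xi)=\int_0^\infty\e^{-s}\varphi(\xi+s)\,ds$. This function is Lipschitz and solves $F-F'=\varphi$. By (\ref{unfold}), the limit of the $N$-stage values studied by \cite{AP} is $F^*(0)$.

\begin{cor}\label{affine}
In a repeated separable game, Player 1 guarantees $F^*(0)$ in the usual uniform sense if and only if $F^*$ is concave. The usual uniform value exists if and only if $\varphi$ is affine on $\R_+$.
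\end{cor}

\begin{proof}
If $F$ is admissible in Theorem \ref{sep}, then $\e^{-\xi}(F^*-F)(\xi)$ is nonincreasing and tends to $0$. So $0\le(F^*-F)(\xi)\le\e^\xi(F^*-F)(0)$. If $\underline{\mathbf V}\ge F^*(0)$, then $F^*$ is therefore a pointwise limit of concave functions. Conversely, if $F^*$ is concave, it is admissible. By symmetry, the uniform value exists exactly when $F^*$ is both concave and convex, which means that $\varphi$ is affine.
\end{proof}

\subsection{A game without a value}

\begin{thm}\label{example}
Let $I=J=\{0,1\}$, $a_{ij}=-2i-j$ and $h_{ij}=i+j$. Then
\[
\underline{\mathbf V}=-\frac1\e\ <\ -\frac1{\e+\e^{-1}}=\overline{\mathbf V}.
\]
\end{thm}

\begin{proof}
Here $\varphi(\xi)=(\xi-2)^+-(1-\xi)^+$. If $F$ is admissible, concavity gives $F(1)\le F(2)-F'(2)\le\varphi(2)=0$. Hence
\[
F(0)\le\e^{-1}F(1)+\int_0^1\e^{-\xi}(\xi-1)\,d\xi\le-1/\e .
\]
Equality holds for the admissible function equal to $\xi-\e^{\xi-1}$ on $[0,1]$ and to $0$ afterwards.

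Let $c=1/(\e+\e^{-1})$. Take $\alpha(t)=c\,t^{-1/2}$ on $(0,\e^{-2}]$, $\alpha(t)=c\,\e$ on $[\e^{-2},1]$, and $\alpha(t)=0$ for $t>1$. This is a nonincreasing probability density, and $\beta/\alpha=\min(2,\ln(1/t))$ on $(0,1]$. So $\Phi(\alpha)=-c$, and $\overline{\mathbf V}\le-c$.

For the reverse inequality, define the continuous function
\[
f(\xi)=\begin{cases}c(\e^\xi-1)-\xi,&0\le\xi\le1,\\-c(1+\e^{\xi-2}),&1\le\xi\le2,\\-c\,\xi,&\xi\ge2.\end{cases}
\]
On each piece, $f'-f\le\varphi+c$ and $\xi f'-f\ge0$. In particular, $f(\xi)/\xi$ is nondecreasing.

Let $\alpha$ be a nonincreasing step density that is positive exactly on $(0,T]$, and put $\xi(t)=\beta(t)/\alpha(t)$. Consider the function
\[
t\longmapsto t\,\alpha(t)f(\xi(t))=t\,\beta(t)\,f(\xi(t))/\xi(t)\qquad\text{on }(0,T).
\]
It tends to $0$ at both ends. Between the jumps of $\alpha$ we have $t\xi'(t)=-1$, so its derivative is $\alpha\,(f-f')(\xi)$. At a jump of $\alpha$, the function $\beta$ is continuous and $\xi$ jumps upwards, so our function has a nonnegative jump. Hence $\int_0^T\alpha\,(f'-f)(\xi)\,dt\ge0$, and
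\[
\Phi(\alpha)=\int_0^T\alpha\,\varphi(\xi)\,dt\ge-c .
\]
By density and Theorem \ref{sep}, $\overline{\mathbf V}\ge-c$.
\end{proof}

In this game the $N$-stage values converge to $\e^{-2}-\e^{-1}$, and the logarithmic uniform value is $\val(A+H)=0$. The gap in Theorem \ref{example} has a simple interpretation. Player 2 lowers the mean at chosen dates by using action $1$ shortly before them. Player 1 profits from his own action $1$ only if he uses it long before these dates, and for that he needs to know them in advance.

\section{Conclusion and perspectives}\label{s5}

With arithmetic means, an undiscounted frequency-dependent game may have neither a uniform value nor a limiting average value. With logarithmic means, every finite stochastic game with perfect monitoring and continuous frequency-dependent payoffs has a uniform value, and the folk theorem for two-player repeated games takes its classical form.

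Three questions are left open here. Theorem \ref{weights} does not cover all weight sequences with $\Pi_{2n}/\Pi_n\to1$. Theorem \ref{folk} is limited to two players and one state; with more players, the punishers would have to share the urn. Finally, we do not treat transitions that depend on the frequencies, as in \cite{JM}. In that case the error made by the urn would affect the transitions too, and Lemma \ref{track} would no longer suffice.

\begin{thebibliography}{99}

\bibitem[Abdou and Pnevmatikos(2019)]{AP}
J.~M. Abdou and N.~Pnevmatikos. Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. \emph{Dynamic Games and Applications}, 9:295--313, 2019.

\bibitem[Abdou and Pnevmatikos(2026)]{APc}
J.~M. Abdou and N.~Pnevmatikos. Correction to: Asymptotic value in frequency-dependent games with separable payoffs: a differential approach. arXiv:2612.44963, 2026.

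\bibitem[Bewley and Kohlberg(1976)]{BK}
T.~Bewley and E.~Kohlberg. The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research}, 1:197--208, 1976.

\bibitem[Blackwell(1956)]{Bl}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Bochnak et~al.(1998)]{BCR}
J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Brenner and Witt(2003)]{BW}
T.~Brenner and U.~Witt. Melioration learning in games with constant and frequency-dependent pay-offs. \emph{Journal of Economic Behavior and Organization}, 50:429--448, 2003.

\bibitem[Chatterjee et~al.(2026)]{CLSZ}
K.~Chatterjee, D.~Lurie, R.~Saona and B.~Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.

\bibitem[Contou-Carr\`ere(2011)]{CC}
P.~Contou-Carr\`ere. PhD thesis, 2011. Cited after Abdou and Pnevmatikos (2019).

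\bibitem[Joosten et~al.(2003)]{JBW}
R.~Joosten, T.~Brenner and U.~Witt. Games with frequency-dependent stage payoffs. \emph{International Journal of Game Theory}, 31:609--620, 2003.

\bibitem[Joosten and Meijboom(2018)]{JM}
R.~Joosten and R.~Meijboom. Stochastic games with endogenous transitions. In \emph{Mathematical Programming and Game Theory}. Springer, 2018.

\bibitem[Maitra and Sudderth(1998)]{MS}
A.~Maitra and W.~Sudderth. Finitely additive stochastic games with Borel measurable payoffs. \emph{International Journal of Game Theory}, 27:257--267, 1998.

\bibitem[Martin(1998)]{Ma}
D.~A. Martin. The determinacy of Blackwell games. \emph{Journal of Symbolic Logic}, 63:1565--1581, 1998.

\bibitem[Mertens and Neyman(1981)]{MN}
J.-F. Mertens and A.~Neyman. Stochastic games. \emph{International Journal of Game Theory}, 10:53--66, 1981.

\bibitem[Neyman(2003)]{Ne03}
A.~Neyman. Real algebraic tools in stochastic games. In \emph{Stochastic Games and Applications}. Kluwer, 2003.

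\bibitem[Neyman(2013)]{Ne13}
A.~Neyman. Stochastic games with short-stage duration. \emph{Dynamic Games and Applications}, 3:236--278, 2013.

\bibitem[Pnevmatikos(2026)]{Pn}
N.~Pnevmatikos. Limit values and uniform optimality in frequency-dependent games with separable payoffs. Working paper, 2026.

\bibitem[Renault(2012)]{Re}
J.~Renault. The value of repeated games with an informed controller. \emph{Mathematics of Operations Research}, 37:154--179, 2012.

\bibitem[Shapley(1953)]{Sh}
L.~S. Shapley. Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem[Vitter(1985)]{Vi}
J.~S. Vitter. Random sampling with a reservoir. \emph{ACM Transactions on Mathematical Software}, 11:37--57, 1985.

\end{thebibliography}

\end{document}
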